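# Lower Bounds for Newton-Like Nonparametric ICA at Small Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Newton method ANNICA of Shen, Hüper and Smola optimises a kernel estimate of entropy. At each fixed bandwidth $h$ it is locally quadratically convergent to a nondegenerate source. We ask whether fast convergence can be made uniform as $h\to0$, for the population contrast with a Gaussian kernel. For bounded sources, convergence to a source of finite Fisher information is uniformly superlinear. For $m\ge2$ uniformly distributed sources it is not even uniformly linear. On an open set of starting points, which is independent of $h$ and has the source in its closure, ANNICA needs $(\frac16+o(1))\log^2(1/h)$ iterations to come within a suitable constant multiple of $h$ of the source. For $m\ge3$, the limit $h=0$ is FastICA with the exact score of the current projection. From almost every point of the same set, its error after $k$ iterations is asymptotic to a positive constant times $(\log k)^{-3}$.

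## 1 Introduction

Nonparametric Independent Component Analysis (ICA) replaces a guessed source model by an estimated density [2]. Shen, Hüper and Smola [1] proposed an approximate Newton method, ANNICA, for the one-unit version of this problem. As in FastICA [3], the Hessian is replaced by a scalar that is exact at the sources. They proved local quadratic convergence at a fixed kernel bandwidth, provided that the scalar does not vanish. A kernel estimate is consistent only if its bandwidth $h$ tends to zero, so it matters how much of their theorem survives in that limit.

Related local convergence theorems, for FastICA [4,5] and for kernel dependence measures [6], also fix the nonlinearity or the kernel. Methods that adapt the nonlinearity to the data [7,8,9] take the score function as their ideal. Known obstructions to fast convergence include spurious fixed points [10], a vanishing Newton denominator (see, e.g., [11]) and departures from the ICA model [12]. To our knowledge, no lower bound on the number of iterations in terms of the bandwidth has been published.

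In this paper we find an obstruction in the textbook model of independent uniform sources. The scalar of ANNICA estimates the Fisher information of the current projection. This is infinite for a sum of two uniform variables and finite for a sum of three, cf. [13]. The algorithm quickly suppresses all but two sources. In doing so it inflates its own denominator, and the last unwanted source is removed very slowly.

We determine this slowdown exactly, for starting points in an open cone at the source. When $m=2$, the cones at the two sources cover all but eight points of the circle. Reaching an error of order $h$ takes $(\frac16+o(1))\log^2(1/h)$ iterations, whereas uniform linear convergence would give $O(\log(1/h))$. The count also holds with high probability on samples whose size is at least a sufficiently large power of $1/h$. At zero bandwidth and for $m\ge3$, the error decays like $(\log k)^{-3}$ from almost every point of the cone.

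Two further results show where the obstruction comes from. First, the step size of ANNICA is the only continuous one that depends just on the law of the projection and is superlinear at every nondegenerate source. Second, for bounded sources, convergence is uniformly superlinear whenever the target source has finite Fisher information.

Sections 2 and 3 describe the model and the method. Section 4 treats finite Fisher information, and Section 5 proves the lower bounds.

## 2 Linear ICA Model

### 2.1 Sources

Let $s=(s_1,\dots,s_m)^\top$ have independent bounded components with mean zero and variance one. After whitening, the mixing matrix is orthogonal. The algorithm is orthogonally equivariant, so we take this matrix to be the identity, as in [1]. A vector $x\in S^{m-1}$ gives the signal $Y=x^\top s$. We measure its error relative to the first source by

$$\operatorname{err}(x)=\|(x_2,\dots,x_m)\|/|x_1|.$$

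The Fisher information of a density $p$ is $J(p)=\int p'^2/p=4\int((\sqrt p)')^2$ if $\sqrt p\in H^1(\mathbb R)$, and is infinite otherwise. We use two standard facts. Convolution does not increase $J$. At variance one, $J\ge1$, with equality only for a Gaussian.

### 2.2 Contrast Function

Let $\phi_h$ be the $N(0,h^2)$ density and let $K$ denote convolution with $\phi_h$. Write $p=p_x$ for the law of $Y$, and for its density when it has one. Put

$$q=Kp,\qquad \ell=\log q,\qquad \nu=p/q,\qquad G=\ell+K\nu .$$

The population form of the contrast in [1] is

$$f_h(x)=\mathbb E\log q(Y).$$

This formula defines $f_h$ on $\mathbb R^m$. We write $Df_h$ for its Euclidean gradient and $\nabla f_h=(\mathrm{Id}-xx^\top)Df_h$ for its gradient on the sphere. The analysis in [1] treats the sources as exactly independent under the averages. We do the same by using expectations, except in Corollary 5.1.

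## 3 Approximate Newton's Method on the Unit Sphere

With the bandwidth restored, the scalar in [1, Eq. (21)] is

$$\tau_h(x)=-I-x^\top Df_h(x),\qquad I=\mathbb E\Big[\Big(\frac{q'}q\Big)^2(Y)-2\frac{q''}q(Y)\Big].$$

Where $\tau_h(x)\ne0$, one iteration of ANNICA maps $x$ to the normalisation $\psi_h(x)$ of

$$x-\frac{\nabla f_h(x)}{\tau_h(x)}=\frac{Ix+Df_h(x)}{-\tau_h(x)}.\tag{1}$$

**Lemma 3.1.** *If $p$ is an absolutely continuous density, then*

$$Df_h(x)=\mathbb E[s\,G'(Y)],\qquad I=\int(2p'\ell'-p\ell'^2)=\int p'G'.\tag{2}$$

*Proof.* Let $\tilde s$ be an independent copy of $s$ and let $\tilde Y=x^\top\tilde s$. Then
$$Df_h=\mathbb E\big[(s-\tilde s)\,\phi_h'(Y-\tilde Y)/q(Y)\big].$$
The term with $s$ is $\mathbb E[s\ell'(Y)]$. Since $\phi_h'$ is odd, the term with $-\tilde s$ is $\mathbb E[\tilde s(K\nu)'(\tilde Y)]$.

Next, $I=-\int p(2\ell''+\ell'^2)$, and integration by parts gives the first formula for $I$. The second follows from $\int p'(K\nu)'=\int q'\nu'=\int(p'\ell'-p\ell'^2)$. □

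The scalar $\tau_h(x)$ depends only on the law $p_x$, because $x^\top Df_h(x)$ is the derivative of the contrast under dilation of $Y$. Among step sizes with this property there is no freedom of choice.

**Lemma 3.2.** *Fix $h$. Let $x^+$ be the normalisation of $x-\alpha(p_x)\nabla f_h(x)$, where $\alpha$ is a function of the law and $\alpha(p_x)$ is continuous in $x$ wherever $\tau_h(x)\neq0$. Suppose that $\operatorname{err}(x^+)=o(\operatorname{err}(x))$ as $x\to e_1$, in every model with $\tau_h(e_1)\ne0$. Then, in every model, $\alpha(p_x)=1/\tau_h(x)$ wherever $\tau_h(x)\ne0$.*

*Proof.* Let $p$ be a projected law whose scalar $\tau$ is nonzero. Form a new model in which $s_1$ has law $p$. By [1, Section 4.1], $e_1$ is a critical point with Hessian $\tau\,\mathrm{Id}$. Near $e_1$, the coordinates $\xi=(x_2,\dots,x_m)$ are therefore mapped to $(1-\alpha(p)\tau)\xi+o(\|\xi\|)$. Hence $\alpha(p)\tau=1$. □

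Thus a lower bound for ANNICA is a lower bound for every method of this form.

## 4 Sources with Finite Fisher Information

Write $\kappa=p'/p$ for the score. In this section, norms and inner products without a subscript are those of $L^2(p)$. We first show that $G'$ estimates $\kappa$. The bound on $K\nu$ in the proof is the covering argument of kernel regression [14].

**Lemma 4.1.** *Let $p$ run through a sequence of compactly supported densities such that $\sqrt p$ converges in $H^1(\mathbb R)$, and let $h\to0$ along the sequence. Then $\|G'-\kappa\|\to0$.*

*Proof.* On an interval $B$ of length $h$ we have $q\ge ch^{-1}\int_Bp$, so $\int_B\nu\le Ch$. Summing over a partition into such intervals gives, with absolute constants and for all $z$,

$$K\nu(z)\le C,\qquad \int(y-z)^2\phi_h(y-z)\nu(y)\,dy\le Ch^2.\tag{3}$$

Define $P\omega=K(p\omega)/q$. By Jensen's inequality,
$$\|P\omega\|^2\le\int p\,\omega^2K\nu\le C\|\omega\|^2.$$
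The adjoint is $P^*\omega=K(\nu\omega)$. Since $\ell'=P\kappa$ and $\nu'=\nu(\kappa-P\kappa)$, we have $G'=P\kappa+P^*(\kappa-P\kappa)$. Hence $\|G'-\kappa\|\le C\|\kappa-P\kappa\|$.

For $\omega\in C_c^\infty$, Jensen's inequality and (3) give $\|\omega-P\omega\|\le Ch\|\omega'\|_\infty$. Thus

$$\|G'-\kappa\|\le C\|2(\sqrt p)'-\omega\sqrt p\|_{L^2(\mathbb R)}+Ch\|\omega'\|_\infty .$$

If $p_\infty$ is the limiting density, the right side tends to $C\|p_\infty'/p_\infty-\omega\|_{L^2(p_\infty)}$. This can be made arbitrarily small by the choice of $\omega$. □

In particular, if $J(p_x)<\infty$, then (1) and (2) show that $\psi_h(x)$ converges as $h\to0$ to

$$\psi_0(x)\ \propto\ J(p_x)\,x+\mathbb E[s\,\kappa(Y)].\tag{4}$$

Up to sign, this is the FastICA update with nonlinearity $-\kappa$, recomputed at each iteration.

**Theorem 4.1.** *Let the sources be bounded and let $s_1$ have finite Fisher information. Then $\psi_h(x)$ is defined for $(x,h)$ near $(e_1,0)$, and*

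$$\operatorname{err}(\psi_h(x))/\operatorname{err}(x)\to0\qquad\text{as }(x,h)\to(e_1,0),\ x\ne e_1 .$$

*Proof.* Let $s_1$ have density $u_1^2$, with $u_1\ge0$, and Fisher information $J_1$. Since $s_1$ is bounded, $J_1>1$.

As $x\to e_1$, we have $p\to u_1^2$ in $L^1$, and so $\sqrt p\to u_1$ in $L^2$. Also $J(p)\le J_1/x_1^2$. Weak convergence together with this norm bound gives $\sqrt p\to u_1$ in $H^1$. By (2) and Lemma 4.1, $\|G'\|$ is bounded and

$$-\tau_h(x)=\langle\kappa+y,G'\rangle=J(p)-1+o(1)\to J_1-1>0 .\tag{5}$$

Fix $i\ge2$ and put $\beta(y)=\mathbb E[s_i\mid Y=y]$. The $i$-th component of $Ix+Df_h$ is $\langle x_i\kappa+\beta,G'\rangle$, which vanishes if $x_i=0$. By (1) and (5), it suffices to prove $\|\kappa+\beta/x_i\|\to0$ for $x_i\neq0$.

Let $u$ be the square root of the density of $Y-x_is_i$. As above, $u\to u_1$ in $H^1$. Put $U=u(y-x_is_i)$ and $\tilde U=u(y-x_i\tilde s_i)$. Then $p=\mathbb EU^2$ and $\beta p=\mathbb E[s_iU^2]$. Since $\mathbb Es_i=0$,

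$$\frac{\beta\sqrt p}{x_i}=\frac12\,\mathbb E\left[\frac{(s_i-\tilde s_i)(U-\tilde U)}{x_i}\cdot\frac{U+\tilde U}{\sqrt p}\right],$$

where the second factor is set to zero if $p(y)=0$. The first factor tends to $-(s_i-\tilde s_i)^2u_1'(y)$ in $L^2(dy\otimes\mathbb P)$. For almost every $y$, the second has $L^2(\mathbb P)$ norm at most $2$. Therefore, in $L^2(\mathbb R)$,

$$\frac{\beta\sqrt p}{x_i}=-\frac{u_1'}2\cdot\frac{\mathbb E[(s_i-\tilde s_i)^2(U+\tilde U)]}{\sqrt p}+o(1).$$

The last quotient is bounded. It tends to $4$ in measure on $\{u_1>0\}$, because its numerator tends to $4u_1$ and its denominator to $u_1$ in $L^2$. Off that set, $u_1'=0$ almost everywhere. Hence $\beta\sqrt p/x_i\to-2u_1'$ in $L^2(\mathbb R)$. Since $\kappa\sqrt p\to2u_1'$, the claim follows. □

For such a source, error $h$ is reached from a fixed neighbourhood of $e_1$ in $o(\log(1/h))$ iterations.

## 5 Lower Bounds for Uniform Sources

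From now on every $s_i$ is uniform on $[-\sqrt3,\sqrt3]$. The map $\psi_h$ commutes with sign changes of the coordinates. In estimating one step we may therefore assume that all $x_i\ge0$.

### 5.1 Analysis of One Step

We use two integration by parts formulas for $s_i$. Let $p_i^*$ be the density of $Y$ when the law of $s_i$ is reweighted by $(3-s_i^2)/2$. This is the zero bias transformation [15], and $p_i^*\le\frac32p$. Let $p_i^\circ$ be the density of $Y$ when $s_i$ is replaced by a fair choice of $\pm\sqrt3$. When at least two coordinates of $x$ are nonzero, (2) gives

$$\partial_if_h=-x_i\int(p_i^*)'G',\qquad x_i\,\partial_if_h=\int(p_i^\circ-p)\,G.\tag{6}$$

Consequently

$$Ix+Df_h=(M_1x_1,\dots,M_mx_m)^\top,\qquad M_i=\int(p-p_i^*)'G',\tag{7}$$

and $M_i=I+\partial_if_h/x_i$ if $x_i\neq0$.

Assume $x_1>x_2>0$ and put

$$a=\sqrt3x_1,\qquad b=\sqrt3x_2,\qquad \sigma=\frac1{4ab},\qquad r=\|(x_3,\dots,x_m)\|,\qquad\delta=r+h,$$

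$$\rho=\frac{x_2}{x_1},\qquad\eta=\frac r{x_2},\qquad L=\log\frac{x_2}\delta .$$

For $m=2$ we have $r=0$. In this subsection all constants depend only on $m$, and $L$ is assumed to exceed a sufficiently large such constant.

The density $t$ of $x_1s_1+x_2s_2$ is a trapezoid. It has knots $\pm a\pm b$, two ramps of slope $\pm\sigma$, and height $2\sigma b=1/(2a)$. We have $p(y)=\mathbb E\,t(y-W)$, where

$$W=\sum_{i\ge3}x_is_i,\qquad |W|\le w:=\sqrt3\sum_{i\ge3}x_i,\qquad r\le w\le Cr.$$

Let $d(y)$ be the distance from $y$ to the nearest knot. Put

$$\mathcal N=\{d<2w+h\},\qquad \mathcal R=\operatorname{supp}t\setminus\mathcal N,\qquad\theta(y)=e^{-d(y)^2/(8h^2)} .$$

Then $|\mathcal N|\le C\delta$ and $\int\theta\le\int\sqrt\theta\le Ch$. The density $p$ vanishes outside $\mathcal N\cup\mathcal R$.

**Lemma 5.1.** *The following bounds hold almost everywhere.*

1. *$p\le Cq$.*
2. *If $r>0$ and $i\ge3$, then $p'^2+((p_i^*)')^2\le C\sigma p/r$.*
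3. *$p'^2+q'^2\le C\sigma q/\delta$, and $\sqrt q\,|\nu'|\le C\sqrt{\sigma/\delta}$.*
4. *On $\mathcal R$ we have $p=t\ge\sigma\delta$, $p'=t'$ and $|q'-t'|\le C\sigma\theta$. Moreover, $|\nu-1|+|\log(q/t)|\le C\theta$ there.*
5. *At distance $z$ from the nearer end of its support, $p\ge c\sigma\delta\min(1,z/\delta)^{m-1}$.*

*Proof.* Let $Z$ be an independent standard Gaussian.

(1) The density $p$ is even and log-concave, hence unimodal. For $|y|\ge h$, this gives $q(y)\ge p(y)\,\mathbb P(0\le Z\le1)$. For $|y|<h$, the Lipschitz bound on $t$ gives $q(y)\ge2\sigma b-2\sigma\delta\ge\sigma b\ge p(y)/2$.

(2) A nonnegative function $v$ on $\mathbb R$ with Lipschitz derivative satisfies Glaeser's inequality $v'^2\le2\|v''\|_\infty v$. Indeed, its quadratic Taylor majorant is nonnegative. Now $p''$ is $\sigma$ times a signed sum of four translates of the density of $W$, and that density is at most $C/r$. The same argument applies to $p_i^*$, and $p_i^*\le\frac32p$.

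(3) The density of $W+hZ$ is at most $C/\delta$, so Glaeser's inequality gives the bound on $q'$. If $r\ge h$, the bound on $p'$ follows from parts 1 and 2.

If $r<h$, let $y\ge0$ lie in the support of $p$. The event $2w+h\le hZ\le2w+2h$ has probability at least $c$, and on it $t(y-W-hZ)\ge\sigma h$. Hence $q\ge c\sigma h$ on the support of $p$, and $|p'|\le\sigma$ gives the bound. The estimate for $\nu'=(p'-\nu q')/q$ follows by part 1.

(4) For $y\in\mathcal R$, the function $p$ equals $t$ and is affine within distance $d(y)/2$ of $y$. It is $\sigma$-Lipschitz everywhere. Gaussian tail bounds give $|q-t|\le C\sigma h\theta$ and $|q'-t'|\le C\sigma\theta$. The definition of $\mathcal R$ gives $t\ge\sigma\delta$, and part 1 gives $q\ge ct$. The remaining bounds follow.

(5) Let $z\le\delta$. With probability at least $c(z/\delta)^{m-2}$, each summand of $W$ is within $z/(2m)$ of its maximum. On this event $t(a+b+w-z-W)\ge\sigma z/2$. Unimodality covers $z>\delta$. □

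The next lemma is the main estimate. The multipliers $M_1$ and $M_2$ both grow with $L$, but their difference does not.

**Lemma 5.2.** *We have*

$$M_1=2\sigma(L+O(1)),\qquad M_1-M_2=6\sigma\big((1-\rho)^2+O(Le^{-L})\big),$$

*and $|M_i|\le C\sigma$ for $i\ge3$.*

*Proof.* We first estimate $I$ from (2). By Lemma 5.1, the integrand $2p'\ell'-p\ell'^2$ is $O(\sigma/\delta)$ on $\mathcal N$ and equals $t'^2/t+O(\sigma\theta/\delta)$ on $\mathcal R$. Hence

$$I=2\sigma\log\frac{2b-2w-h}{2w+h}+O(\sigma)=2\sigma(L+O(1)).\tag{8}$$

Next let $i\in\{1,2\}$. Put $v=p_i^\circ-p$, and let $v_0=t_i^\circ-t$ be the corresponding function for $W=0$. Both are bounded by $C\sigma x_i$ and have integral zero. They are supported in $\operatorname{supp}p$ and $\operatorname{supp}t$, respectively. They agree off $\mathcal N$, because $v_0$ is affine between knots. By (6),

$$x_i\,\partial_if_h=\int v\log(2aq)+\int(Kv)(\nu-1).$$

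The second integrand is $O(\sigma x_i)$ on $\mathcal N$. It is $O(\sigma x_i\theta)$ on $\mathcal R$ by Lemma 5.1(4), and also outside $\mathcal N\cup\mathcal R$ by the Gaussian tail bound for $Kv$. The second integral is therefore $O(\sigma x_i\delta)$.

For the first integral, note that $2aq\le1$. On $\operatorname{supp}p$, parts 1 and 5 of Lemma 5.1 give
$$|\log(2aq)|\le L+C+(m-1)\log_+(\delta/z).$$
Thus $\mathcal N$ contributes $O(\sigma x_i\delta L)$. The same bound holds for $\int_{\mathcal N}v_0\log(2at)$. On $\mathcal R$ we have $\log q=\log t+O(\theta)$. We obtain

$$x_i\,\partial_if_h=\int v_0\log(2at)+O(\sigma x_i\delta L).$$

Only the ramps contribute to this integral. There $t_1^\circ=1/(4b)$ and $t_2^\circ=1/(4a)$. The substitution $u=2at$ turns the integral into

$$4b\int_0^1\Big(t_i^\circ-\frac u{2a}\Big)\log u\,du=\begin{cases}-1+\rho/2,&i=1,\\-\rho/2,&i=2.\end{cases}$$

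Since $\sigma=1/(12x_1x_2)$, it follows that

$$\frac{\partial_1f_h}{x_1}=-6\sigma(2\rho-\rho^2)+O(\sigma Le^{-L}),\qquad\frac{\partial_2f_h}{x_2}=-6\sigma+O(\sigma Le^{-L}).$$

Together with (8), this proves the first two assertions.

Finally let $i\ge3$. If $r=0$, then $M_i=0$. Otherwise $u=(p-p_i^*)'$ vanishes outside $\mathcal B=\{d\le w\}$, a set of measure at most $Cr$. By Lemma 5.1(2), $|u|\le C\sqrt{\sigma p/r}$. By (7),

$$M_i=\int u\,\ell'+\int(Ku)\,\nu'.$$

The first term is $O(r\cdot\sigma/\sqrt{r\delta})=O(\sigma)$. For the second, the Cauchy–Schwarz inequality gives
$$|Ku|\le C\sqrt{\sigma/r}\,\sqrt{q\,K\mathbf 1_{\mathcal B}}.$$
On $\mathcal N$ we have $K\mathbf 1_{\mathcal B}\le\min(1,Cr/h)\le Cr/\delta$. Elsewhere $K\mathbf 1_{\mathcal B}\le C(r/h)\theta$. Hence $\int\sqrt{K\mathbf 1_{\mathcal B}}\le C\sqrt{r\delta}$. By Lemma 5.1(3), the second term has absolute value at most $C\sqrt{\sigma/r}\,\sqrt{\sigma/\delta}\,\sqrt{r\delta}=C\sigma$. □

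For arbitrary signs, define $\rho,\eta,L$ using $|x_1|$ and $|x_2|$. For a sufficiently small $\gamma=\gamma(m)>0$, put

$$\Omega=\{x\in S^{m-1}:\ |x_1|>|x_2|>0,\ \ \eta<\gamma(1-\rho)^3\}.$$

This set is open, does not depend on $h$, and has $e_1$ in its closure. On it, $|x_1|\ge\frac12$ and $\operatorname{err}(x)=\rho\sqrt{1+\eta^2}\in[\rho,2\rho]$. For $m=2$, it consists of all $x$ with $|x_1|>|x_2|>0$.

**Lemma 5.3.** *Let $x\in\Omega$ and $0<h\le\gamma(1-\rho)^3|x_2|$. Then $\tau_h(x)\le-c$, and the coordinates $\rho^+,\eta^+$ of $\psi_h(x)$ satisfy*

$$\log\frac\rho{\rho^+}=\frac{3(1-\rho)^2}L\Big(1+O\Big(\frac1L\Big)\Big),\qquad\eta^+\le\frac{C\eta}L\le\frac\eta e.\tag{9}$$

*The factor $1+O(1/L)$ lies in $[\frac12,2]$. Moreover, $\rho/2\le\rho^+<\rho$ and $\psi_h(x)\in\Omega$.*

*Proof.* We have $e^{-L}=\eta+h/|x_2|\le2\gamma(1-\rho)^3$. Thus $L$ is as large as we wish if $\gamma$ is small, and
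$$Le^{-L}/(1-\rho)^2\le Le^{-L/3}=O(1/L).$$
By (7),
$$-\tau_h=\sum_i M_ix_i^2,\qquad \rho^+=\rho\,\frac{M_2}{M_1},\qquad \eta^+\le\eta\max_{i\ge3}\frac{|M_i|}{M_2}.$$
All assertions follow from Lemma 5.2 and $\sigma\ge1/6$. □

### 5.2 Number of Iterations

We allow small errors in each step, so that the result applies to samples as well. In this subsection, constants may also depend on the starting point.

**Theorem 5.1.** *Let the $m\ge2$ sources be uniform and fix $x^0\in\Omega$. There is a constant $A$ such that the following holds for all sufficiently small $h$ and all $\varepsilon\in[Ah,1]$. Let the unit vectors $x^k$ satisfy $\|x^{k+1}-\psi_h(x^k)\|\le h^3$ up to the first index $N$ with $\operatorname{err}(x^N)\le\varepsilon$. These steps are well defined, and with $\Lambda=\log(1/h)$,*

$$N=\frac16\Big(\Lambda^2-\log^2\frac\varepsilon h\Big)+O(\Lambda\log\Lambda).\tag{10}$$

*In particular, ANNICA takes $(\frac16+o(1))\log^2(1/h)$ iterations to reach error $Ah$.*

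*Proof.* Write $\rho_k,\eta_k,L_k$ for the values at $x^k$, and put

$$A=\frac4{\gamma(1-\rho_0)^3},\qquad\lambda_k=\log\frac{\rho_k}h,\qquad\Delta_k=\lambda_k-\lambda_{k+1}.$$

Suppose that $k<N$, $x^k\in\Omega$ and $\rho_k\le\rho_0$. Then $|x_2^k|\ge Ah/4$, so Lemma 5.3 applies. The step error changes $\log\rho$ and $\eta$ by $O(h^2)$. Since $L_k\le\Lambda$, the change in $\log\rho$ is absorbed by the error term in (9).

By induction, for small $h$, the iterates up to time $N$ stay in $\Omega$, the $\rho_k$ decrease, and

$$\Delta_k=\frac{3(1-\rho_k)^2}{L_k}\Big(1+O\Big(\frac1{L_k}\Big)\Big)\asymp\frac1{L_k},\qquad\eta_k\le\eta_0e^{-k}+Ch^2\qquad(k<N).\tag{11}$$

From $e^{-L_k}=\eta_k+h/|x_2^k|$ we get $e^{-\lambda_k}\le e^{-L_k}\le e^{-k}+3e^{-\lambda_k}$. Hence

$$\min(k,\lambda_k)-2\le L_k\le\lambda_k\le\Lambda.\tag{12}$$

In particular $\Delta_k\ge c/\Lambda$. So $N$ is finite and $\sum_{k<N}\rho_k=O(\Lambda)$. By telescoping, $\sum_{k<N}\Delta_k=O(\Lambda)$ as well.

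For $\Lambda\le k<N$, (12) gives $L_k=\lambda_k+O(1)$. Then (11) gives

$$\lambda_k^2-\lambda_{k+1}^2=2\lambda_k\Delta_k-\Delta_k^2=6+O(\rho_k+\Delta_k).$$

For $k<\min(\Lambda,N)$, (12) and $L_k\ge1$ give $L_k\ge c\min(k+1,\lambda_k)$, so

$$\lambda_k^2-\lambda_{k+1}^2=6+O\big(1+\Lambda/(k+1)\big).$$

Summation yields $\lambda_0^2-\lambda_N^2=6N+O(\Lambda\log\Lambda)$. Finally, $\lambda_0=\Lambda+O(1)$, and $\lambda_N=\log(\varepsilon/h)+O(1)$ because the $\Delta_k$ are bounded. This proves (10). □

For example, error $\sqrt h$ already takes $(\frac18+o(1))\log^2(1/h)$ iterations. We do not analyse the iterates below error $Ah$, but any higher accuracy takes at least $(\frac16-o(1))\log^2(1/h)$ iterations.

The delay is caused by the step size. For $m=2$, Lemma 5.2 shows that the derivative of $f_h$ along the circle, towards $e_1$, is

$$x_1x_2(M_1-M_2)=\tfrac12(1-\rho)^2+O(Le^{-L}).$$

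Bisection on its sign, started from a fixed small arc around $e_1$, reaches error $O(h)$ with $O(\Lambda)$ gradient evaluations.

**Corollary 5.1.** *There is $B=B(m)$ with the following property. Run the empirical algorithm of [1] on $n\ge h^{-B}$ independent samples of the uniform source vector, from a fixed $x^0\in\Omega$. With probability tending to one as $h\to0$, its iteration count satisfies (10) for all $\varepsilon\in[Ah,1]$.*

*Proof.* The vector $Ix+Df_h$ is an average over $s$ of a fixed polynomial in $x$, $1/q(Y)$ and the inner averages

$$q'(Y),\qquad q''(Y),\qquad\mathbb E_{\tilde s}[(s-\tilde s)\phi_h'(Y-\tilde Y)].$$

For every $s$ in the cube, $q(x^\top s)\ge ch^{-1}\mathbb P(\|\tilde s-s\|\le h)\ge ch^{m-1}$. Thus all inner and outer integrands, including that of $q$, are bounded and Lipschitz in their parameters with constants $h^{-C}$, where $C=C(m)$.

Apply Hoeffding's inequality on a net of mesh $1/n$ to the inner averages, and to the outer average of the population integrand. With probability tending to one, the empirical version of $Ix+Df_h$ is within $h^{-C'}\sqrt{\log n/n}$ of the population version, uniformly on the sphere. Here $C'=C'(m)$.

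Wherever Lemma 5.3 applies, $x^\top(Ix+Df_h)\ge c$. For large $B$, the empirical step there is therefore within $h^3$ of $\psi_h(x)$, and Theorem 5.1 applies. □

### 5.3 Convergence at Zero Bandwidth

If $x\in\Omega$ and $r=0$, then (9) shows that $\psi_h(x)\to x$ as $h\to0$. The limiting algorithm does not move.

If $r>0$, then $J(p_x)<\infty$ by Lemma 5.1(2), and the limit is the exact-score iteration (4). Lemmas 5.2 and 5.3 pass to the limit, with $L=\log(1/\eta)$. To find the exact rate, we need a converse to the bound on $\eta^+$.

**Lemma 5.4.** *If $\gamma$ is sufficiently small, $x\in\Omega$ and $r>0$, then $\psi_0(x)$ satisfies $\eta^+\ge c\eta/L$, with $c=c(m)>0$.*

*Proof.* Take all coordinates nonnegative, and let $x_i$ be the largest of $x_3,\dots,x_m$. Since $x_i\ge cr$ and $M_2\le C\sigma L$, it suffices to prove $M_i\ge c\sigma$. By (7) and Lemmas 4.1 and 5.1(2), the limiting multiplier is

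$$M_i=\int(p-p_i^*)'\,\frac{p'}p .$$

The integrand vanishes where $d>w$. Near the inner knots $p\ge\sigma b$, so these knots contribute $O(\sigma r/b)=O(\sigma\eta)$. The two outer knots contribute equally.

Write $y=-a-b+z$ with $|z|<w$. There $p=\sigma Q(z)$, where $Q(z)=\mathbb E(z-W)_+$. Let $F$ and $F^*$ be the distribution functions of $W$ before and after reweighting $s_i$, and put $\chi=Q'/Q$. Since $F-F^*$ is odd, this knot contributes

$$\sigma\int_{-w}^w(F-F^*)\chi\,dz=\sigma\int_0^w(F^*-F)(z)\,\big(\chi(-z)-\chi(z)\big)\,dz.\tag{13}$$

The first factor is nonnegative by Birnbaum's peakedness argument [16]. Indeed, $W-x_is_i$ is symmetric and unimodal, or zero. So $\mathbb P(|W|\le z\mid s_i)$ is nonincreasing in $|s_i|$, and reweighting makes $|s_i|$ stochastically smaller. The reweighted $s_i$ has variance $3/5$, so comparison of second moments gives

$$\int_0^w4z\,(F^*-F)(z)\,dz=\tfrac25x_i^2 .$$

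For the second factor we use Brunn's theorem [17]. It states that the $(m-1)$-th root of the volume of parallel hyperplane sections of a convex body in $\mathbb R^m$ is concave on its support. Up to a constant, $Q(z)$ is the volume of the section at $z$ of

$$\Big\{(s_3,\dots,s_m,v,z):\ |s_j|\le\sqrt3,\ \ 0\le v\le z-\sum_{j\ge3}x_js_j,\ \ z\le w\Big\}.$$

Hence $\chi'\le-\chi^2/(m-1)$ almost everywhere on $(-w,w)$. Since $\chi(w)=1/w$, we obtain $\chi\ge1/w$ on this interval, and
$$\chi(-z)-\chi(z)\ge\frac{2z}{(m-1)w^2}.$$
Thus (13) is at least $\sigma x_i^2/(5(m-1)w^2)\ge c\sigma$. For small $\gamma$, this dominates the contribution of the inner knots. □

**Theorem 5.2.** *Let the $m\ge3$ sources be uniform, and let $x^0\in\Omega$ satisfy $(x^0_3,\dots,x^0_m)\ne0$. Then the exact-score iteration $x^{k+1}=\psi_0(x^k)$ is defined for all $k$, and the limit*

$$\lim_{k\to\infty}(\log k)^3\operatorname{err}(x^k)$$

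*exists and is positive and finite.*

*Proof.* By Lemmas 5.3 and 5.4, the iterates remain in $\Omega$ with $r>0$, and

$$L_{k+1}=L_k+\log L_k+O(1),\qquad L_{k+1}\ge L_k+1 .$$

The second relation gives $L_k\ge k$. Substitution in the first gives $L_k\ge k\log k-Ck$. In the other direction, $L_{k+1}\le L_k+C\sqrt{L_k}$ gives $L_k=O(k^2)$. One substitution improves this to $O(k\log k)$, and a second gives

$$L_k=k\log k+O(k\log\log k).$$

Consequently $1/L_k-1/(k\log k)$ is summable, and $\sum_{j<k}1/L_j-\log\log k$ converges.

By (9), $\log(\rho_k/\rho_{k+1})\ge c/L_k$, where $c>0$ depends on $x^0$. Hence $\rho_k=O((\log k)^{-c})$, and so $\sum_k\rho_k/L_k<\infty$. Using (9) again,

$$\log\frac{\rho_k}{\rho_{k+1}}=\frac3{L_k}+O\Big(\frac{\rho_k}{L_k}+\frac1{L_k^2}\Big),$$

and the errors are summable. Therefore $\log\rho_k+3\log\log k$ converges to a finite limit. Since $\eta_k\to0$, we have $\operatorname{err}(x^k)/\rho_k\to1$, which completes the proof. □
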